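\documentclass[10pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{float}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dtc}{\operatorname{DTC}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\varepsilon}

\title{Pandora's Box with Correlations:\\ Learning to Compete with Fully Adaptive Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the correlated Pandora's Box problem, an algorithm pays to inspect $n$ alternatives whose costs are jointly distributed, and then selects one. Chawla, Gergatsouli, Teng, Tzamos and Zhang observed that samples from the distribution do not suffice to approximate the optimal \emph{fully adaptive} (FA) strategy. They competed instead against strategies with a fixed probing order. We show that the FA optimum can be approximated from samples whenever the boxes share a limited amount of information, whatever form their dependence takes.

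For every distribution with dual total correlation at most $\kappa$, we learn in time $n^{O(\kappa)}$ a strategy that is $O(\kappa^2)$-competitive against the FA optimum outside an event of probability $0.01$. The exponent is nearly optimal: any ratio polynomial in $\kappa$ requires $n^{\Omega(\kappa/\log\kappa)}$ samples. The exceptional event is also unavoidable. For an unknown mixture of $m$ product distributions it is not needed, and we obtain ratio $O(\log^2 (mn))$ in time $n^{O(\log (mn))}$. Both results come from a black-box reduction to independent boxes, and both hold for selecting a basis of a matroid of any rank. The main ingredient is a robust density estimator, which in particular learns mixtures of $m$ product distributions to accuracy $\e$ in time $n^{O(\log(m/\e))}$.
\end{abstract}

\section{Introduction}

A buyer who collects quotes pays both the price finally accepted and the effort of asking. Weitzman's Pandora's Box problem \cite{Wei79} is the standard model of this trade-off. There are $n$ boxes with random costs, and probing a box reveals its cost. The goal is to minimize the probing time plus the cost of the selected box. For independent costs an index rule is optimal, and the rule extends to combinatorial tasks such as finding a cheap spanning tree \cite{Sin18}.

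Quotes are rarely independent, and their joint distribution is rarely known. Chawla, Gergatsouli, Teng, Tzamos and Zhang \cite{CGTTZ20} therefore studied arbitrary distributions given by samples, and they identified an obstacle. A few boxes can spell out, in an arbitrary code, the location of the only cheap box. A fully adaptive (FA) strategy reads the codeword and goes there, but a learner who has never seen that codeword cannot. They responded by weakening the benchmark to partially adaptive (PA) strategies, which fix their probing order in advance.

This benchmark leaves out the main benefit of correlation, which is that one observation tells us where to look next. With $b$ binary address boxes and $2^b$ locations, an FA strategy pays $b+1$. Every PA strategy pays $\Omega(2^b)$, even when the code is trivial. Can a learner recover this benefit without being given a model of the dependence?

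{\bf We show that the FA optimum can be approximated from samples, at a loss governed by the amount of information that the boxes share.}

\paragraph{Measuring shared information.} Let $X_i$ be the content of box $i$, and let $X_{-i}$ list the contents of the other boxes. The \emph{dual total correlation} \cite{Han78} of their distribution $\D$ is
\[
\dtc(\D)=H(X)-\sum_{i=1}^n H(X_i\mid X_{-i}).
\]
It is the entropy that remains after the private randomness of each box is subtracted. It vanishes exactly for independent boxes. It is at most $\ln m$ for a distribution on $m$ scenarios, and more generally for any mixture of $m$ product distributions \cite{Aus20}. A bound on it does not limit the number of scenarios, so a learner cannot succeed by memorizing them. Nor does it prescribe a latent variable or a graphical model.

\subsection{Results and Techniques}

In this overview probing takes unit time, each box has polynomially many possible contents, and $\kappa\ge1$.

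\paragraph{Competing with the FA optimum.} Suppose that $\dtc(\D)\le\kappa$. From samples, and in time $n^{O(\kappa)}$, we find a strategy with the following guarantee. After its worst $1\%$ of runs are discarded, its expected cost is $O(\kappa^2)$ times the FA optimum (Theorem~\ref{thm:main}). We call this a \emph{trimmed} guarantee. The address example shows that PA strategies lose a factor $2^{\Omega(\kappa)}$ on this class.

For an unknown mixture of $m$ product distributions nothing has to be discarded. We obtain ratio $O(\log^2 (mn))$ in time $n^{O(\log (mn))}$, with no separation or identifiability assumption (Theorem~\ref{thm:mixture}).

The same bounds hold for selecting $k$ boxes, a spanning tree, or a basis of any matroid. Our strategy uses the feasibility constraint only by calling an algorithm for independent boxes with an outside option.

\paragraph{Learning a model from data.} We first show that a distribution with small dual total correlation is close to a \emph{low-degree mixture}. Such a mixture has $e^{O(\kappa)}$ components. Each is a product distribution, called its center, reweighted by a sum of squares of polynomials of degree $O(\kappa)$.

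If the centers are known roughly, fitting the mixture is a convex program. To find them we prove a converse. Take any model that has noticeable overlap with a component, draw a scenario from the model, and record the conditional distribution of each box given the earlier ones. With noticeable probability, these $n$ predictions are close to the center of that component. We alternate between the two steps while adding one box at a time. Each fit uses fresh samples of the true distribution, so errors do not accumulate (Theorem~\ref{thm:learn}).

\paragraph{Searching in the learned model.} Each box receives a score that measures its dependence on the others. We probe boxes with a high score per unit time, and a potential argument bounds the time this takes. Once all scores are low, no adaptive strategy with a given budget can distinguish the remaining boxes from independent ones. This applies both to the unknown optimum and to an algorithm designed for independent boxes, so we can run the latter.

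\paragraph{Lower bounds.} Achieving ratio $K$ requires $n^{\Omega(\kappa/\log K)}$ samples, even for binary boxes and unlimited computation (Theorem~\ref{thm:lb}; these instances have probing times between $1$ and $n$). Our exponent is therefore optimal up to a factor $O(\log\kappa)$ among all algorithms with ratio $\poly(\kappa)$. We also show that trimming is necessary if only $\dtc(\D)$ is bounded. We do not know whether the ratio $\kappa^2$ is optimal.

\begin{table}[H]
\centering\small
\begin{tabular}{|l|c|c|c|c|l|}
\hline
Distribution & Access & Benchmark & Ratio & Time & Source\\ \hline
arbitrary & samples & PA & $O(1)$ & polynomial & \cite{CGTTZ20}\\
$m$ scenarios & explicit & FA & $O(\log m)$ & polynomial & \cite{CGMT23}\\
$m$ products, $\gamma$-separated & explicit & FA & $O(1)$ & $n^{\tilde O(m^2/\gamma^2)}$ & \cite{CGMT23}\\ \hline
$m$ products & samples & FA & $O(\log^2 (mn))$ & $n^{O(\log (mn))}$ & Thm.~\ref{thm:mixture}\\
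$\dtc\le\kappa$ & samples & FA & $O(\kappa^2)$, trimmed & $n^{O(\kappa)}$ & Thm.~\ref{thm:main}\\ \hline
\end{tabular}
\caption{Guarantees for selecting one box. The last two rows hold for every matroid.}
\end{table}

\subsection{Related Work}

The ratio against PA strategies was improved by Gergatsouli and Tzamos \cite{GT23}, and then to the optimal value $4$ by Bansal, Huang and Zhu \cite{BHZ25}. The closest work on the FA benchmark is by Chawla, Gergatsouli, McMahan and Tzamos \cite{CGMT23}. It assumes an explicitly given distribution. For mixtures it also assumes that, on each box, any two components are identical or $\gamma$-far apart. Ghuge, Moondra and Singh \cite{GMS26} study matroid certification under correlations. They use a fixed-order benchmark for general distributions, and an adaptive one for distributions generated by a known graph or hypergraph.

Mixtures of $m$ binary product distributions were learned in time $n^{O(m^3)}$ by Feldman, O'Donnell and Servedio \cite{FOS08}, and in time $n^{O(m^2)}$ by Chen and Moitra \cite{CM19}. The latter paper obtains exponent $O(\log m)$ for mixtures of subcubes. Its $n^{\Omega(\sqrt m)}$ statistical query lower bound concerns errors exponentially small in $\sqrt m$, and is consistent with Theorem~\ref{thm:learn}. Quasi-polynomial algorithms are known for spherical Gaussian mixtures \cite{DK20,GKL24}. Our alternation between rough centers and polynomial fitting resembles that of \cite{GKL24}. Maintaining a list while sweeping over coordinates resembles the product-state learner of \cite{BBK25}. Sum-of-squares densities appear in \cite{MBR20}, and the robustness of maximum likelihood over convex classes appears in \cite{BB18}.

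Austin \cite{Aus20} showed, by conditioning on a subset of coordinates, that small dual total correlation gives a mixture of near-products in transportation distance. We need total variation distance and bounds independent of $n$, and for this we allow polynomial corrections. Our search analysis adapts the revealment argument of Schramm and Steif \cite{SS10}. Its potential combines an entropy decrement, as in \cite{RV16}, with the querying of influential variables familiar from regularity lemmas such as \cite{Jon16}. Phases with growing budgets are standard in this area \cite{CGTTZ20,CGMT23}.

\section{Model}\label{sec:model}

A scenario $X\in\Sigma^n$ is drawn from a distribution $\D$, where $\Sigma$ is a finite alphabet with at least two symbols. Probing box $i$ takes time $p_i\ge1$ and reveals $X_i$, which determines a cost $c_i(X_i)\in[0,\infty]$. Put $W=\sum_ip_i$. A family $\F$ of nonempty sets of boxes describes the feasible selections. In the basic problem, $\F$ consists of the singletons.

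An FA strategy $\pi$ chooses each probe using everything it has observed. It ends by selecting a feasible set of probed boxes. Its total cost $C_\pi$ is its probing time plus the sum of the selected costs. We write $\cost(\pi)=\E[C_\pi]$ and $\opt=\min_\pi\cost(\pi)$. We assume that $\opt$ is finite, and we note that $\opt\ge1$.

The learner knows $p$, $c$ and $\F$, and receives independent samples from $\D$. It outputs a strategy, which is then run on a fresh scenario. Our time bounds cover both learning and running the strategy. They count real arithmetic operations and omit factors polynomial in the input length.

\begin{definition}[Trimmed cost]
The quantity $\cost_\e(\pi)$ is the infimum of $\E[C_\pi\mathbf 1_{\mathcal E}]$ over events $\mathcal E$ of probability at least $1-\e$.
\end{definition}

\paragraph{General feasibility constraints.} An \emph{$\alpha$-solver} for $\F$ is a polynomial-time $\alpha$-approximate strategy for the following problem. The boxes are independent with explicitly given distributions, and probing times are nonnegative. At any moment one may quit and pay a given penalty $L\in(0,\infty]$ instead of selecting a feasible set.

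\paragraph{Distances.} Entropies use natural logarithms. The Hellinger distance and the overlap of two distributions are
\[
h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2,\qquad
\beta(\mu,\nu)=\sum_x\sqrt{\mu(x)\nu(x)}=1-\tfrac12h^2(\mu,\nu).
\]
We use the following standard facts. Total variation distance is at most $h$. The square $h^2$ is jointly convex, and it is at most both the relative entropy and the $\ell_1$ distance. Taking marginals does not decrease $\beta$, and $|\beta(\mu,\nu)-\beta(\mu,\nu')|\le h(\nu,\nu')$. Finally, for $0\le g\le1$ the triangle inequality gives
\begin{equation}\label{eq:test}
\big|\sqrt{\E_\mu g}-\sqrt{\E_\nu g}\big|\le h(\mu,\nu).
\end{equation}

\section{A reduction to low-degree mixtures and its use in learning}\label{sec:learn}

We introduce a class of models that approximates every distribution with small dual total correlation (Section~\ref{sec:structure}) and that can be learned from samples (Section~\ref{sec:fit}).

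A \emph{center} is a product distribution $q=q_1\times\dots\times q_n$ with full support. For two centers, let $\Delta(q,q')=\sum_ih^2(q_i,q_i')$. Fix $q$, put $u_i=\sqrt{q_i}$, and let $N_i=I-u_iu_i^{\top}$, an orthogonal projection on $\mathbb R^\Sigma$. We also let $N_i$ act on the $i$-th argument of a vector-valued function $\psi$ on $\Sigma^n$, where $\|\psi\|^2=\sum_x\|\psi(x)\|^2$. These projections commute, so $N=\sum_iN_i$ has eigenvalues $0,\dots,n$.

We say that $\psi$ has \emph{degree at most $d$ around $q$} if it lies in the sum of the eigenspaces with eigenvalue at most $d$. Equivalently, $\psi/\sqrt q$ is a sum of functions that each depend on at most $d$ coordinates.

\begin{definition}[Low-degree mixtures]
A distribution $\nu$ has \emph{degree $d$ around $q$} if $\nu(x)=\|\psi(x)\|^2$ for some $\psi$ of degree at most $d$ around $q$. The class $\M(m,d)$ consists of mixtures of at most $m$ such distributions, each with its own center.
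\end{definition}

Every mixture of $m$ product distributions is a limit of members of $\M(m,0)$. We record three elementary facts.

\begin{itemize}
\item[(F1)] The distributions of degree $d$ around $q$ form a convex set, since we can concatenate vectors. Fixing coordinates of $\psi$ does not raise its degree. Hence conditionals and marginals also have degree $d$, around the remaining factors of $q$. The scalar functions of degree at most $d$ form a space of dimension at most $(n|\Sigma|)^d$. If $\psi$ is stored in a tensor product basis, conditioning and computing norms take time polynomial in this dimension and in $n|\Sigma|$.

\item[(F2)] Suppose $\nu=\|\psi(\cdot)\|^2$, and the part of $\psi$ above degree $d$ has squared norm $\tau$. Then $h^2(\nu,\tilde\nu)\le2\tau$ for some $\tilde\nu$ of degree $d$. This is trivial if $\tau=1$. Otherwise the normalized low-degree part $\tilde\psi$ gives $h^2(\nu,\tilde\nu)\le\|\psi-\tilde\psi\|^2=2-2\sqrt{1-\tau}\le2\tau$.

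\item[(F3)] For a distribution $\mu$ on $\Sigma$, we have $\|N_i\sqrt\mu\|^2=1-\beta^2(\mu,q_i)\ge h^2(\mu,q_i)/2$. Next, let $\psi=(\psi_a)_{a\in\Sigma}$ be vectors in any inner product space, and let $y_a=\|\psi_a\|$. Then $\|N_iy\|\le\|N_i\psi\|$. Indeed, with $\bar\psi=\sum_au_i(a)\psi_a$,
\[
\|N_iy\|^2\le\sum_a\big(y_a-u_i(a)\|\bar\psi\|\big)^2\le\sum_a\|\psi_a-u_i(a)\bar\psi\|^2=\|N_i\psi\|^2 .
\]
\end{itemize}

\subsection{Bounded correlation gives a low-degree mixture}\label{sec:structure}

\begin{lemma}\label{lem:structure}
Let $\kappa\ge1$ and $\e\in(0,1/4]$. There are $m,d$ with $d+\ln m=O(\kappa/\e^2)$ such that every $\D$ with $\dtc(\D)\le\kappa$ is within Hellinger distance $\e$ of a member of $\M(m,d)$.
\end{lemma}

\begin{proof}
For a set $S$ of boxes, let $\iota_i(S)=H(X_i\mid X_{S\setminus i})-H(X_i\mid X_{-i})$. This is nonnegative and nonincreasing in $S$. Write $\D_i^S(x)$ for the law of $X_i$ given $X_{S\setminus i}=x_{S\setminus i}$. Since $h^2$ is at most the relative entropy,
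\begin{equation}\label{eq:pred}
\E\,h^2\big(\D_i^{[n]}(X),\D_i^S(X)\big)\le\iota_i(S).
\end{equation}

\paragraph{Splitting the boxes.} For any ordering of the boxes, the chain rule gives
\begin{equation}\label{eq:chain}
\dtc(\D)=\sum_i\iota_i(\{\text{boxes before }i\}).
\end{equation}
Order the boxes by independent uniform times in $[0,1]$, and let $A_t$ be the set of boxes with time less than $t$. By \eqref{eq:chain}, the nonincreasing function $t\mapsto\E\sum_i\iota_i(A_t)$ has integral $\dtc(\D)$. Its value at $1/2$ is therefore at most $2\kappa$. The set $A_{1/2}$ has the same law as its complement, so some partition $(A,B)$ satisfies
\[
\sum_i\big(\iota_i(A)+\iota_i(B)\big)\le4\kappa .
\]
Applying \eqref{eq:chain} with $A$ first, and comparing terms with the chain rule for mutual information, also gives $I(X_A;X_B)\le\kappa$.

\paragraph{Constructing a latent variable.} Given $X$, draw $Y_B$ from the conditional law of the $B$-boxes given $X_A$. Independently, draw $Y_A$ from the conditional law of the $A$-boxes given $X_B$. Both $(X_A,Y_B)$ and $(Y_A,X_B)$ have law $\D$. Let $Z=(Y_A,Y_B)$, and let $P_z$ be the law of $X$ given $Z=z$. By conditional independence,
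\[
I(X;Z)\le I(X;Y_A)+I(X;Y_B)=2I(X_A;X_B)\le2\kappa .
\]

Define a product distribution $q^Z$ by $q_i^Z=\D_i^B(Y_B)$ for $i\in B$ and $q_i^Z=\D_i^A(Y_A)$ for $i\in A$. Let $\xi_i$ be the law of $X_i$ given $(X_{-i},Z)$. We claim that
\begin{equation}\label{eq:ghost}
\E\,h^2(\xi_i,q_i^Z)\le8\big(\iota_i(A)+\iota_i(B)\big).
\end{equation}
By symmetry, take $i\in B$. Given $X_A$, the variable $Y_B$ is independent of $(X_B,Y_A)$. Hence
\[
\E\,h^2\big(\xi_i,\D_i^{[n]}(X)\big)\le I(X_i;Y_A\mid X_{-i})\le H(Y_A\mid X_{B\setminus i})-H(Y_A\mid X_B)=\iota_i(B).
\]
Now consider the sequence
\[
\xi_i,\qquad\D_i^{[n]}(X),\qquad\D_i^A(X_A),\qquad\D_i^{[n]}(X_A,Y_B),\qquad\D_i^B(Y_B).
\]
By the last bound and \eqref{eq:pred}, the mean squared distances between consecutive terms are at most $\iota_i(B)$, $\iota_i(A)$, $\iota_i(A)$ and $\iota_i(B)$. Minkowski's inequality gives \eqref{eq:ghost}.

Take $N_i$ with respect to $q^z$. It annihilates the square root of the product of $q_i^z$ with the marginal of $P_z$ on the other boxes. Therefore $\|N_i\sqrt{P_z}\|^2\le\E[h^2(\xi_i,q_i^z)\mid Z=z]$. Summing over $i$, the mean of $\langle\sqrt{P_Z},N\sqrt{P_Z}\rangle$ is at most $32\kappa$. Perturb each $q^z$ to have full support, keeping this mean at most $33\kappa$. By Markov's inequality and (F2), there are $\nu_z$ of degree $d$ around $q^z$ with
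\[
\E\,h^2(P_Z,\nu_Z)\le66\kappa/d .
\]

\paragraph{Keeping few components.} We use the soft covering argument of Wyner \cite{Wyn75}. Draw independent copies $Z_1,\dots,Z_m$ of $Z$. The variable $R=\ln(P_Z(X)/\D(X))$ satisfies $\E R\le2\kappa$ and $\E R^-\le\E e^{-R}\le1$. Thus $\Pr[R>t]\le3\kappa/t$ for $t>0$.

Split $P_z(x)$ into two parts according to whether it exceeds $e^t\D(x)$. The large part has expected total mass at most $3\kappa/t$. The small part has second moment at most $e^t\D(x)^2$ at each $x$. It follows that
\[
\E\Big\|\D-\frac1m\sum_jP_{Z_j}\Big\|_1\le\frac{6\kappa}t+\sqrt{\frac{e^t}m}.
\]
For $M=\frac1m\sum_j\nu_{Z_j}$ we obtain $\E\,h^2(\D,M)\le2\big(66\kappa/d+6\kappa/t+\sqrt{e^t/m}\big)$. This is at most $\e^2$ for $d=\lceil400\kappa/\e^2\rceil$, $t=36\kappa/\e^2$ and $m=\lceil36e^t/\e^4\rceil$.
\end{proof}

\subsection{Learning a low-degree mixture}\label{sec:fit}

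\begin{theorem}\label{thm:learn}
Let $m,d$ and $\e\in(0,1/4]$ be given, and put $\ell=d+\ln(m/\e)$. Suppose that $\D$ is within Hellinger distance $\e$ of a member of $\M(m,d)$. From samples of $\D$, and in time $(n|\Sigma|)^{O(\ell)}$, we can compute $G\in\M(m',d')$ with full support and $d'+\ln m'=O(\ell)$. With probability at least $0.99$, it satisfies $h(\D,G)\le15\e$.
\end{theorem}

Together with Lemma~\ref{lem:structure}, this learns every distribution with $\dtc(\D)\le\kappa$ to accuracy $\e$ in time $(n|\Sigma|)^{O(\kappa/\e^2)}$.

The proof uses three lemmas. The first says that a rough center is enough.

\begin{lemma}[Moving the center]\label{lem:move}
Let $\nu$ have degree $d$ around $q$. For every center $q'$ and every $d'$, there is a $\tilde\nu$ of degree $d'$ around $q'$ with
\[
h^2(\nu,\tilde\nu)\le2\,e^{2\Delta(q,q')}\,3^d\,2^{-d'} .
\]
\end{lemma}

\begin{proof}
Use primes for the objects defined by $q'$, and put $h_i=\|u_i-u_i'\|$. For $v\in\mathbb R^\Sigma$,
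\[
\|N_i'v\|\le\|v-\langle v,u_i\rangle u_i'\|\le\|N_iv\|+h_i\|v\| .
\]
Hence $N_i'\preceq2N_i+2h_i^2I$, and so $I+N_i'\preceq(1+2h_i^2)(I+2N_i)$. Tensor products preserve inequalities between positive semidefinite operators. Therefore $2^{N'}\preceq e^{2\Delta(q,q')}3^N$.

If $\psi$ represents $\nu$, this gives $\langle\psi,2^{N'}\psi\rangle\le e^{2\Delta(q,q')}3^d$. Now apply Markov's inequality and (F2).
\end{proof}

For a list $\Ls$ of centers, let $\C(\Ls,d')$ be the set of mixtures of distributions of degree $d'$ around members of $\Ls$. The second lemma says that one model can preserve all overlaps between this class and the data. It makes no assumption on the data. The model is essentially the maximum likelihood estimate, and the proof is in Appendix~\ref{app:fit}.

\begin{lemma}[Fitting]\label{lem:fit}
Let $\Ls$, $d'\ge1$ and $\zeta,\delta\in(0,1)$ be given, with samples from an arbitrary distribution $P$ on $\Sigma^n$. In time $\poly(|\Ls|,(n|\Sigma|)^{d'},1/\zeta,\log(1/\delta))$ we can compute $G\in\M(|\Ls|+1,d')$ with full support. With probability at least $1-\delta$, it satisfies
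\[
\beta(G,\nu)\ge\beta(P,\nu)^2-\zeta\qquad\text{for all }\nu\in\C(\Ls,d').
\]
\end{lemma}

The third lemma recovers centers from a model. For a distribution $G$ with full support and a scenario $x$, let $G^x$ be the center whose $i$-th factor is the law of $X_i$ under $G$ given $X_{<i}=x_{<i}$.

\begin{lemma}[Reading off a center]\label{lem:read}
Let $\nu$ have degree $d$ around $q$. Every $G$ with full support satisfies
\[
\sum_x\sqrt{G(x)\nu(x)}\;e^{\Delta(G^x,q)/8}\le2^{d/2}.
\]
\end{lemma}

\begin{proof}
Define $\|\psi\|_*^2=\langle\psi,2^N\psi\rangle$, and note that $2^N=\prod_i(I+N_i)$. We prove by induction on $n$ that every vector-valued $\psi$ satisfies
\[
\sum_x\sqrt{G(x)}\,\|\psi(x)\|\,e^{\Delta(G^x,q)/8}\le\|\psi\|_* .
\]
The lemma follows, because a unit vector of degree at most $d$ has $\|\psi\|_*\le2^{d/2}$.

The case $n=0$ is an equality. For $n\ge1$, let $\mu$ be the first marginal of $G$, and put $s=h^2(\mu,q_1)$. Let $y_a=\|\psi(a,\cdot)\|_*$, where the norm is taken over the remaining $n-1$ coordinates. By induction, applied to each conditional of $G$, the left side is at most $e^{s/8}\langle\sqrt\mu,y\rangle$.

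By (F3), we have $\langle y,(I+N_1)y\rangle\le\|\psi\|_*^2$. Since $(I+N_1)^{-1}=I-N_1/2$, Cauchy--Schwarz and (F3) give
\[
\langle\sqrt\mu,y\rangle^2\le\|\psi\|_*^2\,\Big(1-\tfrac12\|N_1\sqrt\mu\|^2\Big)\le\|\psi\|_*^2\,e^{-s/4}.
\]
This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Set
\[
\eta=\frac{\e}{4\sqrt m},\qquad\zeta=\frac{\eta^2}8,\qquad r=8\ln\frac{2^{d/2+2}}{\eta^2},\qquad k_i=\Big\lceil\frac{16}{\eta^4}\ln\big(400m(n-i+1)^2\big)\Big\rceil .
\]
Let $d'$ be the least integer with $2e^{2(r+2)}3^d2^{-d'}\le\zeta^2$. Then $r$, $d'$ and $\ln k_n$ are all $O(\ell)$.

In Algorithm~\ref{alg:learn}, each fit applies Lemma~\ref{lem:fit} to fresh samples, with parameters $d'$, $\zeta$ and $\delta=1/(200(n+1))$. The bounds on the running time and on the size of the output follow from these choices and (F1).

\medskip
\begin{algorithm}[H]
\caption{Learning a low-degree mixture}\label{alg:learn}
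Let $\Ls_0$ contain the empty product.\\
\For{$i=1,\dots,n$}{
Extend each center in $\Ls_{i-1}$ by the uniform distribution on box $i$.\\
Using these centers, fit a model $G_i$ to the marginal of $\D$ on boxes $1,\dots,i$.\\
Draw $k_i$ independent scenarios $x\sim G_i$, and let $\Ls_i$ consist of the centers $G_i^x$.
}
Using the centers $\Ls_n$, fit a model $G$ to $\D$ and return it.
\end{algorithm}
\medskip

\paragraph{Good components.} Let $M=\sum_jw_j\nu_j$ satisfy $h(\D,M)\le\e$, where $\nu_j$ has degree $d$ around $q^j$. The set $E=\{x:\D(x)<M(x)/4\}$ has $M(E)\le4\e^2$. Call $j$ \emph{good} if $w_j\ge\e^2/m$ and $\nu_j(E)\le1/2$. The other components have total weight at most $9\e^2$. Outside $E$ we have $\D\ge w_j\nu_j/4$. Hence every good $j$ satisfies
\[
\beta(\D,\nu_j)\ge\sqrt{w_j}/4\ge\eta .
\]

\paragraph{The lists track every good center.} Assume that all fits succeed, and fix a good $j$. We show by induction that $\Ls_i$ contains a center within $\Delta$-distance $r$ of the first $i$ factors of $q^j$. This is trivial for $i=0$.

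Let $P$, $\nu$ and $q$ be the marginals of $\D$, $\nu_j$ and $q^j$ on the first $i$ boxes. Then $\nu$ has degree $d$ around $q$, and $\beta(P,\nu)\ge\eta$. By induction, one of the extended centers is within distance $r+2$ of $q$. Lemma~\ref{lem:move} gives a member $\tilde\nu$ of the class being fitted with $h(\nu,\tilde\nu)\le\zeta$. By Lemma~\ref{lem:fit},
\[
\beta(G_i,\nu)\ge\beta(G_i,\tilde\nu)-\zeta\ge(\eta-\zeta)^2-2\zeta\ge\eta^2/2 .
\]
By Lemma~\ref{lem:read}, the scenarios with $\Delta(G_i^x,q)>r$ contribute at most $2^{d/2}e^{-r/8}=\eta^2/4$ to this overlap. The other scenarios contribute at least $\eta^2/4$. By Cauchy--Schwarz, their probability under $G_i$ is at least $\eta^4/16$.

The induction step therefore fails with probability at most $1/(400m(n-i+1)^2)$. Summing over $i$ and $j$, and adding the failure probabilities of the fits, gives less than $0.01$.

\paragraph{The final fit.} For each good $j$, Lemma~\ref{lem:move} now gives $\tilde\nu_j\in\C(\Ls_n,d')$ with $h(\nu_j,\tilde\nu_j)\le\zeta$. Let $\tilde M$ be their mixture, with weights proportional to $w_j$. Then $\tilde M\in\C(\Ls_n,d')$, and
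\[
h(\D,\tilde M)\le\e+\sqrt{18}\,\e+\zeta\le6\e .
\]
Lemma~\ref{lem:fit} gives $h^2(G,\tilde M)\le2h^2(\D,\tilde M)+2\zeta\le73\e^2$. Hence $h(\D,G)\le15\e$.
\end{proof}

\section{Competing with the fully adaptive benchmark}\label{sec:search}

We now turn a model into a search strategy. In the next lemma, $\cost$ and $\opt$ refer to the true distribution $\D$.

\begin{lemma}\label{lem:search}
Suppose that $\F$ has an $\alpha$-solver. Let $M\in\M(m,d)$ be an explicit model with full support, and put $\Lambda=(d+1)(d+1+\ln m)$. There is a strategy $\pi$, running in time $\poly(m)(n|\Sigma|)^{O(d+1)}$, such that for every $\D$ within total variation distance $\delta$ of $M$,
\[
\cost_{8\alpha\delta}(\pi)\le O(\alpha^2\Lambda)\,\opt
\qquad\text{and}\qquad
\cost(\pi)\le O(\alpha^2\Lambda)\,(\opt+\delta W).
\]
\end{lemma}

The solver that we need for matroids is a truncated form of the greedy index rule of \cite{KWW16,Sin18}. Its analysis is in Appendix~\ref{app:search}.

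\begin{lemma}\label{lem:matroid}
The bases of any matroid have a $2$-solver.
\end{lemma}

These lemmas and Section~\ref{sec:learn} yield our two main results.

\begin{theorem}\label{thm:main}
Suppose that $\F$ has an $\alpha$-solver. Let $\kappa\ge1$ and $\e\in(0,1)$ be given, and put $\ell=\alpha^2\kappa/\e^2$. From samples of any $\D$ with $\dtc(\D)\le\kappa$, and in time $(n|\Sigma|)^{O(\ell)}$, we can find a strategy $\pi$ that with probability at least $0.99$ satisfies
\[
\cost_\e(\pi)\le O(\alpha^2\ell^2)\,\opt .
\]
In particular, for any matroid and constant $\e$, the time is $(n|\Sigma|)^{O(\kappa)}$ and the ratio is $O(\kappa^2)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:structure} and Theorem~\ref{thm:learn} with accuracy $\e/(120\alpha)$. Then apply Lemma~\ref{lem:search} to the learned model with $\delta=\e/(8\alpha)$.
\end{proof}

\begin{theorem}\label{thm:mixture}
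Suppose that $\F$ has an $\alpha$-solver. Let $m$ be given, and put $\ell=\ln(4mW)$. From samples of any mixture of $m$ product distributions, and in time $(n|\Sigma|)^{O(\ell)}$, we can find a strategy $\pi$ that with probability at least $0.99$ satisfies
\[
\cost(\pi)\le O(\alpha^2\ell^2)\,\opt .
\]
The same holds for $\D\in\M(m,d)$, with $\ell=d+\ln(4mW)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:learn} with $\e=1/(4W)$. Then use the second bound of Lemma~\ref{lem:search}, in which $\delta W\le4\le4\,\opt$.
\end{proof}

The rest of the section proves Lemma~\ref{lem:search}.

\subsection{Boxes with low scores look independent}

Write $M=\sum_jw_j\nu_j$, where $\nu_j=\|\psi_j(\cdot)\|^2$ has degree $d$ around $q^j$. Let $Z$ now denote the index of the component. Define
\[
e_i(j)=\|N_i\psi_j\|^2,\qquad a_i=\E[e_i(Z)]+I(X_i;Z),
\]
where $N_i$ is taken with respect to $q^j$. We call $a_i$ the \emph{score} of box $i$. Note that $\sum_ie_i(j)\le d$.

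For a strategy $\pi$ and a distribution $\mu$, let $\mu^\pi$ be the law of the transcript of $\pi$ under $\mu$. Let $J$ denote the set of boxes that $\pi$ probes.

\begin{lemma}\label{lem:fool}
Let $Q$ be the product of the marginals of $M$. If $\sum_{i\in J}a_i\le\theta$ on every run of $\pi$, then
\[
h^2(M^\pi,Q^\pi)\le140(d+1)\theta .
\]
\end{lemma}

We compare each component with its center, and then each center with $Q$. The first comparison follows the argument of Schramm and Steif \cite{SS10}, applied to the square root of a density.

\begin{lemma}\label{lem:ss}
Let $\nu=\|\psi(\cdot)\|^2$ have degree $d$ around $q$, and let $e_i=\|N_i\psi\|^2$. Every deterministic strategy $\pi$ satisfies
\[
h^2(\nu^\pi,q^\pi)\le2d\;\E_q\min\Big(1,\sum_{i\in J}e_i\Big).
\]
\end{lemma}

\begin{proof}
Let $f=\psi/\sqrt q$, and take norms in $L^2(q)$, so that $\|f\|=1$. Write the orthogonal (Efron--Stein) decomposition as $f=\sum_{|S|\le d}f^S$. Here $f^S$ depends only on the coordinates in $S$, and has mean zero in each of them. Then $e_i=\sum_{S\ni i}\|f^S\|^2$. Put $f_k=\sum_{|S|=k}f^S$.

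For a transcript $\omega$, let $f|_\omega$ be $f$ with the coordinates in $J$ fixed to their observed values. We have $\|f|_\omega\|^2=\nu^\pi(\omega)/q^\pi(\omega)$. Taking expectations over $\omega\sim q^\pi$, and using that $f_0$ is constant,
\[
h^2(\nu^\pi,q^\pi)=\E\big(\|f|_\omega\|-1\big)^2\le\E\|f|_\omega-f\|^2\le d\sum_{k=1}^d\E\|f_k|_\omega-f_k\|^2 .
\]
The transcripts partition $\Sigma^n$ into subcubes, so $\E\|f_k|_\omega\|^2=\|f_k\|^2$. If $|S|=k$ and $S$ meets $J$, then $f^S|_\omega$ depends on fewer than $k$ coordinates and is orthogonal to $f_k$. If $S$ misses $J$, then $f^S|_\omega=f^S$. Hence
\[
\E\|f_k|_\omega-f_k\|^2=2\,\E\sum_{|S|=k,\ S\cap J\neq\emptyset}\|f^S\|^2 .
\]
Finally, $\sum_{S\cap J\ne\emptyset}\|f^S\|^2$ is at most both $1$ and $\sum_{i\in J}e_i$.
\end{proof}

The second comparison is a form of the subadditivity of Hellinger distance \cite{Jay09}. Appendix~\ref{app:search} includes a proof.

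\begin{lemma}\label{lem:products}
For product distributions $q,Q$ and a deterministic strategy $\pi$,
\[
h^2(q^\pi,Q^\pi)\le8\,\E_Q\sum_{i\in J}h^2(q_i,Q_i).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fool}]
By convexity, we may fix the coins of $\pi$. Let $\nu_{j,i}$ be the $i$-th marginal of $\nu_j$. Fact (F3) gives $h^2(\nu_{j,i},q_i^j)\le2e_i(j)$. Also $\E\,h^2(\nu_{Z,i},Q_i)\le I(X_i;Z)$. Hence $\E\,h^2(q_i^Z,Q_i)\le4a_i$.

Put $g_j=h((q^j)^\pi,Q^\pi)$. The law of $J$ under $Q$ does not depend on $j$, so we may average Lemma~\ref{lem:products} over $j$. This gives $\E g_Z^2\le32\theta$.

Next put $v_j=\E_{q^j}\min(1,\sum_{i\in J}e_i(j))$. By \eqref{eq:test},
\[
\sqrt{v_j}\le\Big(\E_Q\sum_{i\in J}e_i(j)\Big)^{1/2}+g_j ,
\]
so $(\E v_Z)^{1/2}\le(1+\sqrt{32})\sqrt\theta\le7\sqrt\theta$. By convexity, Lemma~\ref{lem:ss} and Minkowski's inequality,
\[
h(M^\pi,Q^\pi)\le\big(\E\,h^2(\nu_Z^\pi,Q^\pi)\big)^{1/2}\le\big(7\sqrt{2d}+6\big)\sqrt\theta\le\sqrt{140(d+1)\theta}.\qedhere
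\]
\end{proof}

\subsection{A reduction to independent boxes}

Our strategy maintains the model $M$ conditioned on all observations so far. By (F1), this is again a member of $\M(m,d)$ on the unprobed boxes. Scores always refer to the current conditional model.

\medskip
\begin{algorithm}[H]
\caption{Searching with a low-degree mixture}\label{alg:search}
\For{phase $j=0,1,\dots,\lceil\log_2W\rceil-1$}{
Set $T=2^j$, $L=20\alpha T$ and $\lambda=1/(56000(d+1)L)$.\\
While some unprobed box has $a_i>\lambda p_i$, probe one such box. Abort the phase if this probe would take the time spent on this line above $10(d+\ln m)/\lambda$.\label{line:explore}\\
Let $Q$ be the product of the current marginals. Treat probed boxes as deterministic, with probing time zero.\\
Run the $\alpha$-solver for $Q$ and penalty $L$ on the real boxes. Interrupt it before its probing time would reach $L$.\\
If it returns a feasible set of cost less than $L$, select that set and stop.
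}
In the last phase, $j=\lceil\log_2W\rceil$, probe all remaining boxes. Select a set by running the solver on the known costs, with zero probing times and $L=\infty$.
\end{algorithm}
\medskip

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Let $\pi^*$ be a deterministic optimal strategy for $\D$, extended arbitrarily to scenarios outside the support of $\D$. Let $C^*$ be its total cost, viewed as a function of the scenario.

\paragraph{Lowering the scores.} First suppose that the scenario is drawn from $M$. In the current conditional model, define
\[
\Phi=H(Z)+\E\sum_{i\text{ unprobed}}e_i(Z).
\]
We always have $0\le\Phi\le d+\ln m$.

Probing box $i$ lowers $H(Z)$ by $I(X_i;Z)$ in expectation, and it removes the term $\E[e_i(Z)]$. For $i'\ne i$, the term $\E[e_{i'}(Z)]$ is unchanged in expectation, because $N_{i'}$ commutes with fixing coordinate $i$. The expected decrease of $\Phi$ is therefore exactly $a_i$.

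Without the abort rule, line~\ref{line:explore} would thus take expected time at most $(d+\ln m)/\lambda$. By Markov's inequality, a phase is aborted with probability at most $1/10$, whatever the earlier history.

\paragraph{Calling the solver.} Condition on a history at which line~\ref{line:explore} ends without aborting. Let $\varphi$ be the conditional probability that $C^*>T$. All unprobed boxes now satisfy $a_i\le\lambda p_i$. By Lemma~\ref{lem:fool}, for any strategy with probing time at most $t$, the transcripts under the conditional model and under $Q$ are within squared Hellinger distance $t/(400L)$.

Consider the strategy that follows $\pi^*$ from the start, using the known values of probed boxes, and quits if its total cost would exceed $T$. Its probing time is at most $T$. By \eqref{eq:test}, under $Q$ it quits with probability at most $2\varphi+T/(200L)$. The optimum for $Q$ with penalty $L$ is therefore at most $2T+2\varphi L$.

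By Markov's inequality, under $Q$ the solver has total cost at least $L$ with probability at most
\[
\frac{\alpha(2T+2\varphi L)}{L}=\frac1{10}+2\alpha\varphi .
\]
If its total cost is less than $L$, the phase succeeds. The interrupted solver has probing time at most $L$, so passing from $Q$ to the conditional model changes its failure probability by at most $1/20$.

Let $f_j$ be the probability under $M$ of reaching phase $j$. Adding the abort probability and averaging over histories, we obtain
\begin{equation}\label{eq:rec}
f_{j+1}\le\tfrac14f_j+2\alpha\Pr\nolimits_M[C^*>2^j].
\end{equation}

\paragraph{Passing to the true distribution.} Let $F_j$ be the probability under $\D$ of reaching phase $j$. Define $b_0=1$ and
\[
b_{j+1}=\tfrac14b_j+2\alpha\Pr\nolimits_\D[C^*>2^j].
\]
Since $\sum_j2^j\Pr_\D[C^*>2^j]\le2\,\opt$, summing this recurrence gives
\[
\sum_j2^jb_j\le2+16\alpha\,\opt\le18\alpha\,\opt .
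\]
By \eqref{eq:rec}, we have $f_j\le b_j+\frac83\alpha\delta$. Hence $F_j\le f_j+\delta\le b_j+4\alpha\delta$.

Phase $j$ always costs $O(\alpha\Lambda)2^j$, apart from the set selected in the last phase. That set contributes at most $\alpha\,\opt$ in expectation, because the cheapest feasible set costs at most $C^*$.

Let $j^*$ be the first index with $F_{j^*}\le8\alpha\delta$. It exists because $F_j=0$ after the last phase. For $j<j^*$ we have $F_j\le2b_j$, so these phases contribute $O(\alpha^2\Lambda)\opt$ in expectation. Discarding the runs that reach phase $j^*$ proves the first bound. The later phases contribute at most $8\alpha\delta\cdot O(\alpha\Lambda)\cdot4W$, which proves the second.
\end{proof}

\section{A lower bound on the number of samples}\label{sec:lb}

We adapt the address example of \cite{CGTTZ20} so that the address is sparse and its meaning is slightly noisy. There are then very many addresses, although little information is shared.

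\begin{theorem}\label{thm:lb}
Let $K\ge2$ and $b\ge k\ge32$ be integers. There is a family of instances for selecting one box, with $n=b+K$ binary boxes, probing times in $\{1,b\}$ and $\dtc(\D)\le(2k+1)\ln K$, that has the following property. For every learner using at most $\frac18(b/k)^{k/2}$ samples, there is an instance on which, with probability at least $1/3$, its strategy satisfies
\[
\cost_{1/8}(\pi)\ge\frac K{96}\,\opt .
\]
\end{theorem}

For fixed $K$ and $\kappa=(2k+1)\ln K$, and for large $n$, the number of samples is $n^{\Omega(\kappa/\log K)}$. In particular, ratio $\poly(\kappa)$ requires $n^{\Omega(\kappa/\log\kappa)}$ samples.

\begin{proof}
There are $b$ signal boxes, each with probing time $1$ and infinite cost. They hold independent bits $x_1,\dots,x_b$, each equal to $1$ with probability $k/b$. There are also $K$ prize boxes, each with probing time $b$. Prize box $y$ has cost $0$, and the others have infinite cost.

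An instance is specified by a function $g:\{0,1\}^b\to[K]$. With probability $1-1/K$ we set $y=g(x)$, and otherwise $y$ is uniform in $[K]$. Reading all signals and then trying $g(x)$ first shows that $\opt\le3b$.

Every conditional probability of $y$ given $x$ is at least $1/K^2$. Compare the law of $y$ given $x$ with its law when $x_i$ is replaced by $0$. The relative entropy is zero if $x_i=0$, and it is at most $2\ln K$ otherwise. Hence $I(x_i;y\mid x_{-i})\le2(k/b)\ln K$. Since the signals are independent,
\[
\dtc(\D)\le H(y\mid x)+\sum_{i=1}^bI(x_i;y\mid x_{-i})\le(2k+1)\ln K .
\]

Now choose $g$ uniformly at random. By Chebyshev's inequality, the fresh signal vector has fewer than $k/2$ ones with probability at most $4/k\le1/8$. Any fixed vector with at least $k/2$ ones has probability at most $(k/b)^{k/2}$. The fresh signal vector therefore occurs among the samples with probability at most $1/4$.

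If it does not occur, then $y$ is uniform given the samples and the signals. In that case, the prize is found within $K/4$ probes of prize boxes with probability at most $1/4$. So for some $g$, the total cost exceeds $bK/4$ with probability at least $1/2$, over the learner and the fresh run together.

For this $g$, with probability at least $1/3$ the learner outputs a strategy with $\Pr[C_\pi>bK/4]\ge1/4$. Such a strategy has $\cost_{1/8}(\pi)\ge bK/32\ge(K/96)\opt$.
\end{proof}

\paragraph{Trimming cannot be dropped from Theorem~\ref{thm:main}.} Take $b$ large, $K=b$ and $k=\lfloor\sqrt b\rfloor$, so that $\kappa_0=(2k+1)\ln K\le b$. Add one box with unit probing time. With probability $1-1/\kappa_0$, it has cost $0$ and the other boxes take fixed values. Otherwise it has infinite cost, and the other boxes follow the instance above.

Placing the new box first in \eqref{eq:chain} shows that the dual total correlation is at most $1+\ln2$. The optimum is at most $1+3b/\kappa_0\le4b/\kappa_0$. Samples of the new instance can be simulated from samples of the old one. So by Theorem~\ref{thm:lb}, a learner with $2^{o(\sqrt n)}$ samples has, on some instance and with probability at least $1/3$, expected cost $\Omega(bK/\kappa_0)=\Omega(n)\,\opt$.

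\appendix

\section{Proofs from Section~\ref{sec:learn}}\label{app:fit}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
For $q\in\Ls$, let $\phi_q(x)$ list the values at $x$ of an orthonormal basis of the scalar functions of degree at most $d'$ around $q$. The members of $\C=\C(\Ls,d')$ are exactly the functions
\[
x\mapsto\sum_{q\in\Ls}\phi_q(x)^\top\Gamma_q\,\phi_q(x),\qquad\Gamma_q\succeq0,\quad\sum_q\operatorname{tr}\Gamma_q=1 .
\]
They lie in a linear space of dimension at most $V=|\Ls|(n|\Sigma|)^{2d'}$.

Put $\gamma=\zeta^2/9$, and draw $s=\Theta(\gamma^{-4}(V+\log(1/\delta)))$ samples $x^1,\dots,x^s$. The log-likelihood is concave in the matrices $\Gamma_q$. By convex programming, we can find in polynomial time a $G_0\in\C$ whose log-likelihood is within $1$ of the maximum. We return $G=(1-\gamma)G_0+\gamma U$, where $U$ is uniform on $\Sigma^n$.

Fix $\nu\in\C$, and let $G_t=(1-t)G_0+t\nu$. The function $g(t)=\sum_a\ln G_t(x^a)$ is concave, and $g(\gamma)\le g(0)+1$. Hence $g'(\gamma)\le1/\gamma$. Let $R=\nu/G_\gamma$, with $0/0=0$, so that $0\le R\le1/\gamma$. Since $(1-\gamma)g'(\gamma)=\sum_a(R(x^a)-1)$, the empirical mean of $R$ is at most $1+1/(\gamma s)$.

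The level sets $\{R>z\}=\{\nu-zG_\gamma>0\}$ are positivity sets of functions in our linear space. They belong to a class of VC dimension at most $V$. By the VC theorem, with probability $1-\delta$ every set in that class has empirical frequency within $\gamma^2/2$ of its probability. Integrating over $z\in[0,1/\gamma]$ gives $\E_PR\le1+\gamma$, simultaneously for all $\nu\in\C$.

H\"older's inequality with exponents $4,2,4$ now gives
\[
\beta(P,\nu)=\sum_x(PR)^{1/4}(G_\gamma\nu)^{1/4}P^{1/4}\le(1+\gamma)^{1/4}\,\beta(G_\gamma,\nu)^{1/2}.
\]
Thus $\beta(P,\nu)^2\le\beta(G_\gamma,\nu)+\gamma$. We also have $\beta(G_\gamma,\nu)\le\beta(G_0,\nu)+\sqrt\gamma$ and $\beta(G_0,\nu)\le\beta(G,\nu)+\gamma$. The total loss is at most $3\sqrt\gamma=\zeta$.
\end{proof}

\section{Proofs from Section~\ref{sec:search}}\label{app:search}

\begin{proof}[Proof of Lemma~\ref{lem:matroid}]
Ignore boxes whose cost is always infinite. Let $\tau_i$ be the largest number with $\E(\tau_i-c_i)^+=p_i$, and put $Y_i=\max(c_i,\tau_i)$. Let $Y^*$ be the minimum $Y$-weight of a basis, or $\infty$ if no basis remains.

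For any strategy, let $O_i$ and $S_i$ indicate that box $i$ is probed and selected, respectively. Since $O_i$ is independent of $c_i$ and $S_i\le O_i$,
\begin{equation}\label{eq:amortize}
\E[p_iO_i+c_iS_i]=\E[(\tau_i-c_i)^+O_i+c_iS_i]\ge\E[Y_iS_i].
\end{equation}
Equality holds if every probed box with $c_i<\tau_i$ is selected. In particular, every strategy has expected cost at least $\E\min(L,Y^*)$.

The solver grows an independent set $S$ until it is a basis. It labels each unprobed box by $\tau_i$ and each probed box by $Y_i$. At each step it considers a box of least label $y$ outside the span of $S$. It quits if there is no such box with a finite label, or if $Y(S)+y>L$. Otherwise, if the box was already probed, the solver adds it to $S$. If not, the solver probes it, and adds it at once when $c_i\le\tau_i$.

Labels never exceed the weights $Y_i$, and a box is added only when its label equals its weight. So $S$ is an initial segment of a run of the greedy algorithm on the weights $Y$. It follows that $Y(S)\le\min(L,Y^*)$, and that the solver quits only if $Y^*\ge L$.

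Charge the solver for $S$ even when it quits. Then \eqref{eq:amortize} is an equality. Its expected cost is at most $\E\,Y(S)$ plus its expected penalty, and each of these is at most $\E\min(L,Y^*)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:products}]
Put $s_i=h^2(q_i,Q_i)$ and $F=\E_Q\sum_{i\in J}s_i$. For a node $v$ of the decision tree, let $q(v)$ and $Q(v)$ be the probabilities of reaching it, and let $i(v)$ be the box probed there. Expanding $v$ lowers the overlap of the two transcript laws by $\sqrt{q(v)Q(v)}\,s_{i(v)}/2$. Hence, by Cauchy--Schwarz,
\begin{equation}\label{eq:tree}
h^2(q^\pi,Q^\pi)=\sum_{v\text{ internal}}\sqrt{q(v)Q(v)}\,s_{i(v)}\le\Big(\E_q\sum_{i\in J}s_i\Big)^{1/2}\Big(\E_Q\sum_{i\in J}s_i\Big)^{1/2}.
\end{equation}
Let $\pi'$ follow $\pi$, but stop before any probe that would take $\sum_{i\in J}s_i$ above $1$. Put $h'=h(q^{\pi'},Q^{\pi'})$. Applying \eqref{eq:tree} and \eqref{eq:test} to $\pi'$ gives $h'^2\le(\sqrt F+h')\sqrt F$. So $h'\le1.62\sqrt F$.

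Let $E$ be the event that $\pi'$ stops early. Markov's inequality gives $Q(E)\le F$, and then \eqref{eq:test} gives $\sqrt{q(E)}\le2.62\sqrt F$. Continuing from $\pi'$ to $\pi$ can destroy only the overlap on $E$. Therefore
\[
h^2(q^\pi,Q^\pi)\le h'^2+2\sqrt{q(E)Q(E)}\le8F .\qedhere
\]
\end{proof}

\begin{thebibliography}{CGTTZ20}\small

\bibitem[Aus20]{Aus20} T.~Austin. Multi-variate correlation and mixtures of product measures. \emph{Kybernetika}, 2020. arXiv:1809.10272.

\bibitem[BB18]{BB18} Y.~Baraud and L.~Birg\'e. Rho-estimators revisited: general theory and applications. \emph{Annals of Statistics}, 2018.

\bibitem[BBK+25]{BBK25} A.~Bakshi, J.~Bostanci, W.~Kretschmer, Z.~Landau, J.~Li, A.~Liu, R.~O'Donnell and E.~Tang. Learning the closest product state. \emph{STOC}, 2025.

\bibitem[BHZ25]{BHZ25} N.~Bansal, Z.~Huang and Z.~Zhu. Optimal 4-approximation for the correlated Pandora's problem. arXiv:2509.17029, 2025.

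\bibitem[CGMT23]{CGMT23} S.~Chawla, E.~Gergatsouli, J.~McMahan and C.~Tzamos. Approximating Pandora's box with correlations. \emph{APPROX}, 2023. arXiv:2108.12976.

\bibitem[CGTTZ20]{CGTTZ20} S.~Chawla, E.~Gergatsouli, Y.~Teng, C.~Tzamos and R.~Zhang. Pandora's box with correlations: learning and approximation. \emph{FOCS}, 2020. arXiv:1911.01632.

\bibitem[CM19]{CM19} S.~Chen and A.~Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. \emph{STOC}, 2019.

\bibitem[DK20]{DK20} I.~Diakonikolas and D.~Kane. Small covers for near-zero sets of polynomials and learning latent variable models. \emph{FOCS}, 2020.

\bibitem[FOS08]{FOS08} J.~Feldman, R.~O'Donnell and R.~Servedio. Learning mixtures of product distributions over discrete domains. \emph{SIAM Journal on Computing}, 2008.

\bibitem[GKL24]{GKL24} K.~Gatmiry, J.~Kelner and H.~Lee. Learning mixtures of Gaussians using diffusion models. arXiv preprint, 2024.

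\bibitem[GMS26]{GMS26} R.~Ghuge, J.~Moondra and M.~Singh. Stochastic function certification with correlations. arXiv:2604.02611, 2026.

\bibitem[GT23]{GT23} E.~Gergatsouli and C.~Tzamos. Weitzman's rule for Pandora's box with correlations. \emph{NeurIPS}, 2023. arXiv:2301.13534.

\bibitem[Han78]{Han78} T.~S.~Han. Nonnegative entropy measures of multivariate symmetric correlations. \emph{Information and Control}, 1978.

\bibitem[Jay09]{Jay09} T.~S.~Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. \emph{RANDOM}, 2009.

\bibitem[Jon16]{Jon16} C.~Jones. A noisy-influence regularity lemma for Boolean functions. arXiv preprint, 2016.

\bibitem[KWW16]{KWW16} R.~Kleinberg, B.~Waggoner and E.~G.~Weyl. Descending price optimally coordinates search. \emph{EC}, 2016.

\bibitem[MBR20]{MBR20} U.~Marteau-Ferey, F.~Bach and A.~Rudi. Non-parametric models for non-negative functions. \emph{NeurIPS}, 2020.

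\bibitem[RV16]{RV16} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 2016.

\bibitem[Sin18]{Sin18} S.~Singla. The price of information in combinatorial optimization. \emph{SODA}, 2018.

\bibitem[SS10]{SS10} O.~Schramm and J.~Steif. Quantitative noise sensitivity and exceptional times for percolation. \emph{Annals of Mathematics}, 2010.

\bibitem[Wei79]{Wei79} M.~Weitzman. Optimal search for the best alternative. \emph{Econometrica}, 1979.

\bibitem[Wyn75]{Wyn75} A.~Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 1975.

\end{thebibliography}
\end{document}
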